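\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ahat}{\hat A^{(n)}}

\title{A Short Proof of Finite Time Identification\\ in Unstable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faradonbeh, Tewari and Michailidis bounded the time that least squares needs to identify a regular linear system with both stable and explosive modes, under sub-Weibull noise. Their proof, like the later one of Sarkar and Rakhlin, analyzes the Gram matrix of the states block by block.

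We give a short, self-contained proof that avoids this analysis. The explosive part of the trajectory is close to a deterministic subspace of bounded dimension, on which the noise has a small projection. A linear lower bound on the Gram matrix is then enough, and the Cayley--Hamilton theorem provides one. The only concentration tool is a moment inequality for scalar martingales. The argument also removes the factor $(\log n)^{4/\alpha}$ from the original bound.
\end{abstract}

\noindent\textbf{Key words:} Unstable Systems; Least Squares; Finite Time Identification; Autoregressive Process; Heavy-Tailed Noise.

\section{Introduction}

Finite time guarantees for least-squares identification are well developed for systems without explosive modes \cite{SMT,Ziemann,YS}. Explosive modes make the problem harder. The Gram matrix of the states then grows linearly in some directions and exponentially in others, and it stays random after normalization.

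The asymptotic theory goes back to Anderson \cite{Anderson} and to Lai and Wei \cite{LW83,LW85}. Nielsen \cite{Nielsen} showed that least squares is inconsistent when an explosive eigenvalue has more than one Jordan block, and Phillips and Magdalinos \cite{PM} traced this failure to endogeneity. Faradonbeh, Tewari and Michailidis \cite{FTM} obtained finite time bounds for the model
\begin{equation}\label{model}
x(t+1)=A_0x(t)+w(t+1),\qquad x(t)\in\R^p .
\end{equation}
Their main theorem covers regular matrices $A_0$ with no eigenvalue on the unit circle. The noise may be heavy-tailed or discrete, and its covariance may be singular. Sarkar and Rakhlin \cite{SR} also allow eigenvalues on the unit circle. Their main results assume isotropic sub-Gaussian noise with independent coordinates of bounded density.

These are the two finite time proofs we know for a mixed spectrum, and they follow the same plan. They estimate the stable block of the Gram matrix, approximate the normalized explosive block by an auxiliary random matrix, and show that the off-diagonal blocks do not spoil invertibility. They then bound a noise term whose normalization is random. In \cite{FTM} this takes two lemmas and fifteen propositions, together with the matrix Bernstein and Azuma inequalities. In \cite{SR} the last step uses a self-normalized martingale inequality, which requires deterministic bounds on the Gram matrix from both sides.

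This paper proves the main theorem of \cite{FTM} without those steps. The key observation is that, although the explosive part of the trajectory has a random amplitude, its possible shapes in time lie in a \emph{deterministic} subspace of $\R^n$ of dimension at most $p^2$. We project the noise on that subspace, so no random normalization is needed. Inserted in the normal equations, this leaves only one thing to know about the Gram matrix, namely that its smallest eigenvalue is at least of order $n$. That holds whatever the spectrum of $A_0$ is.

Several ingredients are classical. The limit vector $z$ below, and the independence of its iterates, appear in \cite{Anderson,LW83,FTM}. Writing the explosive state in terms of $z$ and the future noise is as in \cite{Nielsen,PM}; a related reverse-time representation is used for closed-loop data in \cite{AJA}. Filtering a trajectory by the characteristic polynomial to transfer excitation from the noise to the state comes from the asymptotic theory \cite{LW85,LW86}. The moment inequality is Rio's \cite{Rio}. Our contribution is the projection argument that joins them. Every ingredient is proved here.

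Section \ref{sec:problem} gives the setting. Section \ref{sec:main} states one lemma each for the stable components, the explosive component and the whole system, and then the theorem. Appendix \ref{app:main} contains their proofs. Of Appendix \ref{app:aux}, the theorem needs only Subsection \ref{app:rio}.

\subsection{Notations}

A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\vee,\wedge$ denote maximum and minimum. For a random vector or matrix, $\|Z\|_{L^k}=(\E\|Z\|^k)^{1/k}$. A \emph{constant} may depend on $A_0$ and its fixed decompositions, on the noise covariance, and on the tail parameters. It never depends on $n,t,\epsilon$ or $\delta$. We write $f\lesssim g$ if $f\le Kg$ for a constant $K$.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

The noise vectors in \eqref{model} are independent, with mean zero and covariance $C$. The initial state may be random. The estimate $\Ahat$ is any minimizer of $\sum_{t=0}^{n-1}\|x(t+1)-Ax(t)\|^2$. Let $X$ and $W$ be the $n\times p$ matrices with rows $x(t)'$ and $w(t+1)'$, $0\le t<n$. The normal equations are
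\begin{equation}\label{normal}
X'X(\Ahat-A_0)'=X'W .
\end{equation}
We use the hypotheses of \cite{FTM}.

\begin{assumption}[Sub-Weibull tails]\label{tails}
For some $b,d,\alpha>0$, every coordinate $\xi$ of $x(0),w(1),w(2),\dots$ satisfies $\PP(|\xi|>y)\le b\exp(-y^\alpha/d)$ for all $y>0$.
\end{assumption}

This assumption is in force throughout. A deterministic $x(0)$ satisfies it once $b$ is enlarged.

\begin{definition}[Reachability]
The pair $[A_0,C]$ is reachable when $[C^{1/2},A_0C^{1/2},\dots,A_0^{p-1}C^{1/2}]$ has rank $p$.
\end{definition}

For a failure probability $0<\delta\le1/2$, set
\[
k=3\log(1/\delta)\ge2,\qquad \nu=k^{1/\alpha}\ge1 .
\]
Integrating the tail bound gives $\E|\xi|^s\le b\,d^{s/\alpha}\,\Gamma(1+s/\alpha)$ for $s>0$. Hence
\begin{equation}\label{moments}
\|x(0)\|_{L^{2k}}\lesssim\nu,\qquad \|w(t)\|_{L^{2k}}\lesssim\nu .
\end{equation}
Markov's inequality turns a bound in $L^k$ into a high probability bound:
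\begin{equation}\label{markov}
\PP\bigl(\|Z\|>12\,\|Z\|_{L^k}\bigr)\le12^{-k}\le\delta/4 .
\end{equation}
We apply the next inequality entry by entry, to matrices with a bounded number of entries.

\begin{proposition}[Rio \cite{Rio}]\label{rio}
If $k\ge2$ and $Z_1,\dots,Z_n\in L^k$ are real martingale differences, then
$\bigl\|\sum_tZ_t\bigr\|_{L^k}^2\le(k-1)\sum_t\|Z_t\|_{L^k}^2$.
\end{proposition}

\section{Main results}\label{sec:main}

Suppose that $A_0$ has no eigenvalue on the unit circle. Fix a real invertible $M$ with $MA_0M^{-1}=\mathrm{diag}(A_1,A_2)$, where $A_i\in\R^{p_i\times p_i}$, the eigenvalues of $A_1$ lie inside the circle, and those of $A_2$ lie outside. If a block is absent, the corresponding terms below are omitted. For some constant $0<\rho<1$,
\begin{equation}\label{decay}
\|A_1^t\|\vee\|A_2^{-t}\|\lesssim\rho^t,\qquad t\ge0 .
\end{equation}
Write $x^{(i)}(t)$ and $w^{(i)}(t)$, $i=1,2$, for the blocks of $Mx(t)$ and $Mw(t)$. Solving the recursion gives $x^{(2)}(t)=A_2^tz-r(t)$, where
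\[
z=x^{(2)}(0)+\sum_{i=1}^\infty A_2^{-i}w^{(2)}(i),\qquad
r(t)=\sum_{i=1}^\infty A_2^{-i}w^{(2)}(t+i).
\]
By \eqref{moments} and \eqref{decay}, both series converge almost surely and in $L^{2k}$.

Let $S$, $G$ and $R$ have rows $x^{(1)}(t)'$, $(A_2^tz)'$ and $r(t)'$, for $0\le t<n$. For $v\in\R^p$, let $v_1,v_2$ be the blocks of $(M')^{-1}v$. Then
\begin{equation}\label{split}
Xv=Sv_1+Gv_2-Rv_2,\qquad \|v_1\|\vee\|v_2\|\lesssim\|v\| .
\end{equation}

\subsection{Stable components}

The process $x^{(1)}$ is stable in forward time, and $r$ is stable in reverse time. Both therefore have the size of the noise.

\begin{lemma}\label{stable}
With probability at least $1-\delta$,
\[
\|S\|\vee\|R\|\vee\|W\|\lesssim\nu\sqrt n,\qquad \|W'S\|\lesssim\nu^2\sqrt{nk}.
\]
\end{lemma}

There is no similar cancellation in $W'R$, because $r(t)$ contains $w(t+1)$. Regularity will make this term harmless, by forcing $v_2$ to be much smaller than $Gv_2$.

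\subsection{Explosive component}

\begin{definition}[Regularity]
The matrix $A_0$ is regular when each eigenvalue outside the unit circle has a single Jordan block.
\end{definition}

Fix a Jordan decomposition $A_2=P^{-1}\Lambda P$ with upper triangular blocks, and let $P_i'$ be the rows of $P$. Following \cite{FTM}, put
\[
\psi(A_2,\delta)=\sup\Bigl\{y\in\R:\ \PP\Bigl(\min_{1\le i\le p_2}|P_i'z|<y\Bigr)\le\delta\Bigr\},
\]
with $\psi(A_2,\delta)=1$ if $p_2=0$. Only some of these coordinates matter. Let $\mathcal I$ consist of the last index of each Jordan block, and let $\zeta=\min_{i\in\mathcal I}|P_i'z|$. The probability in the definition is left-continuous in $y$, so $\PP(\zeta<\psi(A_2,\delta))\le\delta$.

\begin{lemma}\label{explosive}
Let $A_0$ be regular, let $n\ge p_2\ge1$, and let $\psi>0$ satisfy $\PP(\zeta<\psi)\le\delta$. With probability at least $1-2\delta$, for all $u\in\R^{p_2}$,
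\begin{align}
\|W'Gu\|&\lesssim\nu\sqrt k\,\|Gu\|,\label{projection}\\
\|u\|&\lesssim\rho^n(\nu/\psi)^{p_2}\,\|Gu\| .\label{growth}
\end{align}
\end{lemma}

The next result is not used for the theorem. It shows that $\psi$ can be taken polynomial in $\delta$, even for discrete noise. The corresponding quantitative bounds in \cite{FTM,SR} assume bounded densities.

\begin{proposition}\label{smallball}
Let $p_2\ge1$, let $[A_0,C]$ be reachable, and let $x(0)$ be independent of the noise. There is a constant $K$ such that $\PP(\zeta<\delta^K)\le\delta$ for all $0<\delta\le1/2$.
\end{proposition}

\subsection{General systems}

The following lemma is all that we need about the Gram matrix $X'X$. It holds without any condition on the spectrum.

\begin{lemma}\label{gram}
Let $[A_0,C]$ be reachable. There is a constant $c_1$ such that, if $n\ge c_1k\nu^4$, then with probability at least $1-\delta$,
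\begin{equation}\label{excitation}
\sqrt n\,\|v\|\lesssim\|Xv\|\qquad\text{for all }v\in\R^p .
\end{equation}
\end{lemma}

\begin{theorem}\label{main}
Let $A_0$ be regular with no eigenvalue on the unit circle, and let $[A_0,C]$ be reachable. There is a constant $c$ such that, for all $0<\epsilon\le1$ and $0<\delta\le1/2$,
\begin{equation}\label{condition}
n\ge c\left(\frac{(-\log\delta)^{1+4/\alpha}}{\epsilon^2}\ \vee\ \bigl(-\log\psi(A_2,\delta)\bigr)\right)
\end{equation}
implies $\PP\bigl(\|\Ahat-A_0\|>\epsilon\bigr)\le4\delta$.
\end{theorem}

Theorem 1 of \cite{FTM} has the same hypotheses on the system. It requires the time length
\begin{equation}\label{original}
\frac{n}{(\log n)^{4/\alpha}}\ge\frac{c_3}{\epsilon^2}\Bigl((-\log\delta)^{1+4/\alpha}-\log\psi(A_2,\delta)\Bigr)\vee n_3 .
\end{equation}
Condition \eqref{condition} has no factor $(\log n)^{4/\alpha}$, and its $\psi$ term is not multiplied by $\epsilon^{-2}$. The original result therefore follows.

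\begin{corollary}[Theorem 1 of \cite{FTM}]\label{ftm}
Assume the hypotheses of Theorem \ref{main}, fix any $\epsilon_0<\infty$, and read $\psi$ as $\psi\wedge1$ in \eqref{original}. There are $c_3,n_3<\infty$ such that, for all $0<\epsilon\le\epsilon_0$, $0<\delta<1$ and $n\ge2$, condition \eqref{original} implies
\[
\PP\bigl(\|\Ahat-A_0\|>\epsilon\bigr)<6\delta .
\]
The same holds without the cap on $\psi$, provided the bracket in \eqref{original} is positive at $\delta=1/6$.
\end{corollary}

\begin{remark}\label{conventions}
The bound on $\epsilon$ and the positivity of the bracket are not written out in \cite{FTM}. They are implicit there, since the statement is false without either one, already for scalar Gaussian systems. See Subsection \ref{app:conventions}.
\end{remark}

\begin{remark}
Theorem \ref{main} uses independence only through the conditional mean and covariance of $w(t+1)$ given the earlier noise. Its proof thus applies unchanged to martingale differences with conditional covariance $C$. For varying conditional covariances bounded below by $C$, center each term of $D$ in Subsection \ref{app:gram} at its conditional mean, which is at least $\Sigma$.
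\end{remark}

Proposition \ref{smallball} removes the quantile altogether.

\begin{corollary}\label{nopsi}
If $x(0)$ is independent of the noise, Theorem \ref{main} holds with \eqref{condition} replaced by $n\ge c\,\epsilon^{-2}(-\log\delta)^{1+4/\alpha}$.
\end{corollary}

\section{Concluding Remarks}

Each hypothesis has one role in the proof. The absence of unit roots gives \eqref{decay}. Reachability gives the linear growth of the Gram matrix. Regularity gives \eqref{growth}, which suppresses the correlation between $r(t)$ and $w(t+1)$.

The theorem asserts only that the constants exist, and we have not tracked them. We claim no improvement on the explicit dependence on $p$ and $A_0$ in the proofs of \cite{FTM}. Unit roots are outside the scope of that theorem and of this paper. Lemma \ref{gram} allows them, but Lemma \ref{stable} does not, and it would be interesting to find an equally short argument for that case.

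\appendix

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Lemma \ref{stable}}

By \eqref{moments}, \eqref{decay} and the triangle inequality, every row of $S$, $R$ and $W$ has $L^{2k}$ norm $\lesssim\nu$. The squared norm of a matrix is at most the sum of the squared norms of its rows. So these three matrices have $L^k$ norm $\lesssim\nu\sqrt n$.

Next, write
\[
S'W=\sum_{t<n}A_1^tx^{(1)}(0)\,w(t+1)'+\sum_{t<n}\bigl(x^{(1)}(t)-A_1^tx^{(1)}(0)\bigr)w(t+1)' .
\]
By the Cauchy--Schwarz inequality, the terms of the first sum have $L^k$ norm $\lesssim\rho^t\nu^2$. Those of the second are martingale differences of $L^k$ norm $\lesssim\nu^2$. Proposition \ref{rio} gives $\|S'W\|_{L^k}\lesssim\nu^2\sqrt{nk}$. Apply \eqref{markov} to the four matrices. \qed

\subsection{Proof of Lemma \ref{explosive}}

Put $q=p_2$. Whatever $z$ and $u$ are, $Gu$ lies in the span of the $q^2$ deterministic vectors $\bigl((A_2^t)_{ij}\bigr)_{0\le t<n}$. Let the columns of $Q$ be an orthonormal basis of this span. Then
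\[
\|W'Gu\|=\|W'QQ'Gu\|\le\|W'Q\|\,\|Gu\| .
\]
Each entry of $W'Q$ is a sum of noise coordinates with deterministic weights whose squares add up to one. Proposition \ref{rio} gives $\|W'Q\|_{L^k}\lesssim\nu\sqrt k$. Also $\|z\|_{L^k}\lesssim\nu$, by \eqref{moments} and \eqref{decay}. So by \eqref{markov}, with probability at least $1-2\delta$ we have \eqref{projection}, $\|z\|\lesssim\nu$ and $\zeta\ge\psi$.

On this event, consider $H=[z,A_2z,\dots,A_2^{q-1}z]$. Let $\lambda_jI+N_j$, of size $m_j$, be the Jordan blocks of $\Lambda$. If $(\xi_1,\dots,\xi_{m_j})$ is the $j$th block of $Pz$, put $T_j=\sum_{i=0}^{m_j-1}\xi_{m_j-i}N_j^i$. The triangular matrix $T=\mathrm{diag}(T_j)$ commutes with $\Lambda$ and has $|\det T|\ge\zeta^q$. Moreover $Pz=T\omega$, where $\omega$ is the indicator vector of $\mathcal I$. Hence
\[
PH=TH_0,\qquad H_0=[\omega,\Lambda\omega,\dots,\Lambda^{q-1}\omega].
\]

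The constant matrix $H_0$ is invertible. Indeed, for a polynomial $f$, the coordinates of $f(\Lambda)\omega$ are the numbers $f^{(i)}(\lambda_j)/i!$ with $0\le i<m_j$. By regularity the $\lambda_j$ are distinct. So $f(\Lambda)\omega=0$ gives $f$ at least $q$ zeros with multiplicity, which forces $f=0$ if $\deg f<q$.

Thus $\psi^q\lesssim|\det H|$, while $\|H\|\lesssim\nu$. It follows that
\[
\|H^{-1}\|\le\|H\|^{q-1}/|\det H|\lesssim(\nu/\psi)^q .
\]
The row vector $u'A_2^{n-q}H$ lists the last $q$ entries of $Gu$. Therefore $\|u\|\le\|Gu\|\,\|H^{-1}\|\,\|A_2^{q-n}\|$, which gives \eqref{growth}. \qed

\subsection{Proof of Lemma \ref{gram}}\label{app:gram}

Let $\det(sI-A_0)=\sum_{j=0}^pa_js^j$ and $a=(a_0,\dots,a_p)'$. Expand $x(t+j)=A_0^jx(t)+\sum_{i=1}^jA_0^{j-i}w(t+i)$. By the Cayley--Hamilton theorem, $x(t)$ cancels in
\[
y(t):=\sum_{j=0}^pa_jx(t+j)=\sum_{i=1}^pB_iw(t+i),\qquad B_i=\sum_{j=i}^pa_jA_0^{j-i}.
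\]
The covariance of $y(t)$ is $\Sigma=\sum_iB_iCB_i'$. Since $B_i$ is a monic polynomial of degree $p-i$ in $A_0$, the $B_i$ have the same span as $I,A_0,\dots,A_0^{p-1}$. So $v'\Sigma v=0$ implies $v'A_0^jC^{1/2}=0$ for all $j<p$, and then $v=0$ by reachability. Hence $\Sigma$ is positive definite.

Let $J=\lfloor(n-1)/p\rfloor$ and $D=\sum_{j=0}^{J-1}\bigl(y(jp)y(jp)'-\Sigma\bigr)$. The terms of $D$ are centered, depend on disjoint blocks of noise, and have $L^k$ norm $\lesssim\nu^2$. By Proposition \ref{rio} and \eqref{markov}, with probability at least $1-\delta$,
\[
\|D\|\lesssim\nu^2\sqrt{nk}\le n/\sqrt{c_1}.
\]
The vectors $y(jp)$ involve only $x(0),\dots,x(n-1)$, each at most twice. By the Cauchy--Schwarz inequality,
\[
2\|a\|^2\|Xv\|^2\ge\sum_{j=0}^{J-1}\bigl(v'y(jp)\bigr)^2\ge\bigl(J\lambda_{\min}(\Sigma)-\|D\|\bigr)\|v\|^2 .
\]
For large $c_1$ we have $J\ge n/(2p)$ and $\|D\|\le J\lambda_{\min}(\Sigma)/2$, which gives \eqref{excitation}. \qed

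\subsection{Proof of Theorem \ref{main}}

The implicit constants below do not depend on $c$. Write $\psi=\psi(A_2,\delta)$. Condition \eqref{condition} gives
\[
k\nu^4\lesssim\epsilon^2n/c,\qquad \psi\ge\exp(-n/c).
\]
For large $c$, therefore, $n$ exceeds any prescribed constant, $\nu\le n$, and all three lemmas apply. Their conclusions hold together with probability at least $1-4\delta$, and we work on that event. The factor in \eqref{growth} is at most $n^{p_2}\bigl(\rho\exp(p_2/c)\bigr)^n$. So for large $c$,
\begin{equation}\label{tiny}
\|u\|\le n^{-2}\|Gu\|\qquad\text{for all }u\in\R^{p_2}.
\end{equation}

Choose a unit vector $\theta$ such that $v=(\Ahat-A_0)'\theta$ has norm $\|\Ahat-A_0\|$. By \eqref{split}, Lemma \ref{stable} and \eqref{excitation},
\begin{equation}\label{triangle}
\|Gv_2\|\le\|Xv\|+\|Sv_1\|+\|Rv_2\|\lesssim\|Xv\|+\nu\sqrt n\,\|v\|\lesssim\nu\|Xv\| .
\end{equation}
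The normal equations \eqref{normal} give $\|Xv\|^2=\theta'W'Xv$. Hence
\begin{align*}
\|Xv\|^2&\le\|W'S\|\,\|v_1\|+\|W'Gv_2\|+\|W\|\,\|R\|\,\|v_2\|
&&\text{by \eqref{split}}\\
&\lesssim\nu^2\sqrt{nk}\,\|v\|+\bigl(\nu\sqrt k+\nu^2/n\bigr)\|Gv_2\|
&&\text{by Lemma \ref{stable}, \eqref{projection}, \eqref{tiny}}\\
&\lesssim\nu^2\sqrt k\,\|Xv\|
&&\text{by \eqref{excitation}, \eqref{triangle}, $\nu\le n$.}
\end{align*}
Using \eqref{excitation} once more,
\[
\|\Ahat-A_0\|=\|v\|\lesssim\|Xv\|/\sqrt n\lesssim\nu^2\sqrt{k/n}\lesssim\epsilon/\sqrt c .
\]
So the error is at most $\epsilon$ when $c$ is large. \qed

\subsection{Proof of Corollary \ref{ftm}}

The claim is trivial for $\delta>1/6$, so let $\delta\le1/6$. We may assume $\epsilon_0\ge1$. Take $c_3=c\epsilon_0^2$ and $n_3>2/(\log2)^{4/\alpha}$. Then \eqref{original} forces $n\ge3$, so its left side is at most $n$. With $\psi$ capped at one, both terms of the bracket are nonnegative. Hence \eqref{condition} holds at accuracy $\epsilon/\epsilon_0\le\epsilon\wedge1$, and Theorem \ref{main} applies.

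Now suppose that the uncapped bracket is positive at $\delta=1/6$. Then
\[
\kappa:=\frac{\log\bigl(\psi(A_2,1/6)\vee1\bigr)}{(\log6)^{1+4/\alpha}}<1 .
\]
Since $\psi$ is nondecreasing in $\delta$, for $\delta\le1/6$ the uncapped bracket is at least $1-\kappa$ times the capped one. It suffices to divide $c_3$ by $1-\kappa$. \qed

\subsection{Proof of Corollary \ref{nopsi}}

The proof of Theorem \ref{main} works for any $\psi$ allowed in Lemma \ref{explosive}. By Proposition \ref{smallball} we may take $\psi=\delta^K$. Then $-\log\psi\lesssim(-\log\delta)^{1+4/\alpha}$, so this term is absorbed by enlarging $c$. \qed

\section{Proofs of Auxiliary Results}\label{app:aux}

\subsection{Proof of Proposition \ref{rio}}\label{app:rio}

By induction, it suffices to show that $\|Y+Z\|_{L^k}^2\le\|Y\|_{L^k}^2+(k-1)\|Z\|_{L^k}^2$ when $\E[Z\mid Y]=0$. This is clear if $Y=0$ almost surely. Otherwise let $g(s)=\E|Y+sZ|^k$, a twice continuously differentiable function. Conditional Jensen's inequality gives $g\ge g(0)>0$, so $g'(0)=0$. H\"older's inequality gives $g''\le k(k-1)g^{1-2/k}\|Z\|_{L^k}^2$. Since $2/k\le1$,
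\[
(g^{2/k})''\le\tfrac2k\,g^{2/k-1}g''\le2(k-1)\|Z\|_{L^k}^2 .
\]
Taylor's formula for $g^{2/k}$ on $[0,1]$ completes the proof. \qed

\subsection{Proof of Proposition \ref{smallball}}

We use the symmetrization and sign counting familiar from Littlewood--Offord arguments. Fix $i\in\mathcal I$. The row $\ell'=[0,P_i']M$ is a left eigenvector of $A_0$, with an eigenvalue $\lambda$ of modulus greater than one, and
\[
\xi:=P_i'z=\ell'x(0)+\sum_{t\ge1}\lambda^{-t}\ell'w(t).
\]
Reachability gives $\ell'C^{1/2}\ne0$, so $\sigma^2:=\E|\ell'w(t)|^2>0$.

Let a star denote an independent copy of the whole process. The variables $\Delta_t=\ell'(w(t)-w^*(t))$ are independent and symmetric, with $\E|\Delta_t|^2=2\sigma^2$ and $\E|\Delta_t|^4\lesssim1$. Choose a constant $\tau\ge\sigma$ such that $\E|\Delta_t|^4\le\tau^2\sigma^2/2$ for all $t$. Then
\[
2\sigma^2\le\sigma^2+\tau^2\,\PP(\sigma\le|\Delta_t|\le\tau)+\sigma^2/2,
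\]
so this probability is at least $\gamma=\sigma^2/(2\tau^2)$. Choose an integer $h\ge1$ with $\tau\sum_{j\ge1}|\lambda|^{-jh}\le\sigma/2$. For $J\ge1$, let $\mathcal T$ be the set of $t\in\{h,2h,\dots,Jh\}$ with $\sigma\le|\Delta_t|\le\tau$.

Multiplying the $\Delta_t$ by independent uniform signs does not change the law of $\xi-\xi^*$. Condition on everything except the signs indexed by $\mathcal T$. Two sign patterns that first differ at $t$ give values at distance at least
\[
2|\lambda|^{-t}(\sigma-\sigma/2)\ge\sigma|\lambda|^{-Jh}=:4s .
\]
So at most one pattern gives a value of modulus less than $2s$. Therefore
\[
\PP(|\xi|<s)^2\le\PP(|\xi-\xi^*|<2s)\le\E\,2^{-|\mathcal T|}\le(1-\gamma/2)^J .
\]
Take the least $J$ for which the right side is at most $(\delta/p)^2$. Since $\delta\le1/2$, we have $J\lesssim\log(1/\delta)$, and so $s\ge\delta^K$ for a constant $K$. A union bound over $i\in\mathcal I$ completes the proof. \qed

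\subsection{Examples for Remark \ref{conventions}}\label{app:conventions}

Take $p=1$, $A_0=2$, $M=P=1$ and standard normal noise, with $\alpha=2$. Given any $c_3,n_3$, fix $n\ge2$ with $n/(\log n)^2\ge n_3$. Conditionally on $x(0),\dots,x(n-1)$, the estimate $\Ahat$ is normal with standard deviation $|x(n-1)|/\sum_{t<n}x(t)^2$.

\emph{Unbounded $\epsilon$.} Let $x(0)=0$. Then $z$ is normal with variance $1/3$, so $\psi(A_2,\delta)\ge\delta/2$. As $\delta\to0$, condition \eqref{original} holds with $\epsilon$ a fixed multiple of $(-\log\delta)^{3/2}$. The tail of the error would then decay faster than every power of $\epsilon$. However, for $0<s\le1$, the event that $s\le x(t)\le2s$ for all $1\le t<n$ has probability at least a fixed positive multiple of $s^{n-1}$. On it, the conditional standard deviation is at least $1/(4ns)$. Taking $s=1/(4n\epsilon)$ shows that $\PP(|\Ahat-A_0|>\epsilon)$ is at least a fixed positive multiple of $\epsilon^{1-n}$, a contradiction.

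\emph{Negative bracket.} Let $x(0)$ be a constant so large that the uncapped bracket is negative at $\delta=1/12$. Then \eqref{original} holds for every $\epsilon>0$, which would give $\PP(\Ahat\ne A_0)\le1/2$. This is impossible, because $\Ahat$ has a continuous distribution.

\end{document}
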